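# Truthful High Dimensional Sparse Linear Regression with Public Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-sparse linear regression in dimension $d\ge n$ when $n$ privacy-sensitive agents hold unverifiable responses. The mechanism of Zhu et al. (2024) needs secret payments and supports only an approximate equilibrium. We remove both restrictions, assuming symmetric features, smooth symmetric log-concave noise, and a prior that leaves the support uncertain. Let $s=k\log(ed/k)$. In an explicit range of parameters $\alpha\le r$, our mechanism has these properties: (1) the estimate and all payments together are purely differentially private; (2) there is an exact Bayes Nash equilibrium in which each agent lies with probability at most $\alpha$, and best responses restore this level of honesty after a perturbation; (3) the squared error is $O(r^2)$; (4) individual rationality holds ex post for all but an exponentially small fraction of agents; (5) the budget is $O(s^2/(nr^2\alpha))$. We prove that this budget is optimal up to a constant. At the earlier budget $n^{1-3\xi}$, the squared error falls from $\tilde O(n^{2\xi-1})$ to $\tilde O(n^{2\xi-4/3})$.

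## 1 Introduction

Medical and social surveys often fit regression models to answers that nobody can check. Respondents who fear disclosure may answer falsely. The analyst must therefore limit what the study reveals, and also pay in a way that rewards honesty.

Cummings, Ioannidis and Ligett [1] and Qiu, Liu and Wang [2] designed such mechanisms in low dimension. Zhu et al. [3] treated the sparse high dimensional model. These works share two restrictions.

First, they provide forms of *joint* differential privacy (JDP), which protects an agent only while her payment stays secret. Ghosh et al. [4], who introduced this approach for unverifiable data, argued informally that differentially private payments could not reward truthfulness.

Second, their equilibria are approximate. The permitted gain from lying can exceed an agent's whole privacy cost, so even a flat fee qualifies (Remark 2). This leads to our question:

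*Can sparse regression be accurate in an exact equilibrium, at vanishing cost, when every payment is published?*

We show that it can, and we determine the cost. Each agent is asked for the sign of her response. Her payment is a randomized response that slightly favors agreement with a prediction learned from other agents.

The main difficulty is feedback: some agents lie, their lies move the prediction, and this may induce more lies. High dimension breaks the loop. If the prediction uses only true coordinates, and agents do not know where those lie, then an agent can hardly anticipate its error from her features.

The table compares the guarantees when $s$ is polylogarithmic in $n$. Both columns assume cubic privacy costs.

| | Zhu et al. [3, Corollary 8] | Corollary 9 below |
|---|---|---|
| Range of $\xi$ | $(1/3,1/2)$ | $(1/3,2/3)$ |
| Privacy | $(O(n^{-\xi}),n^{-\Omega(1)})$-JDP | pure $n^{-\xi-1/3}$-DP, payments included |
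| Equilibrium | $\tilde O(n^{-1-\xi})$-approximate, high-cost agents exempt | exact, for every agent |
| Squared error | $\tilde O(n^{2\xi-1})$ | $\tilde O(n^{2\xi-4/3})$ |
| Rationality | in expectation, fraction $1-O(n^{-3\xi})$ | ex post, fraction $1-e^{-n}$ |
| Budget | $\tilde O(n^{1-3\xi})$ | $O(n^{1-3\xi})$ |

The exact equilibrium uses Assumptions 2 and 3, which [3] does not make. Remark 2 improves the bounds of [3] without them. Neither result needs a sparse covariance matrix.

## 2 Preliminaries

**Notations.** Let $d\ge n\ge 2k$ with $n$ even. Put
$$\Theta=\{\theta:\|\theta\|_0\le k,\ \|\theta\|_2\le1\},\qquad s=k\log\frac{ed}{k},\qquad \gamma=\sqrt{\frac sn}+\frac{s}{n\varepsilon}.$$
Note that $s\ge\log d$ and $\binom dk\le e^s$. We write $\operatorname{clip}(t)=\max(-1,\min(1,t))$ and $\operatorname{sgn}(0)=1$. The symbol $\mathbb P_\theta$ denotes probability when the parameter equals $\theta$. The positive constants $c,C$ may change between lines and depend only on $\sigma,\kappa,\varphi$ below.

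### 2.1 Problem Setting

Agent $i$ holds $D_i=(x_i,y_i)$ with $y_i=\langle x_i,\theta^*\rangle+\zeta_i$. The pairs $(x_i,\zeta_i)$ are i.i.d. and independent of $\theta^*$. The analyst observes $x_i$ but not $y_i$.

**Assumption 1.** We have $\theta^*\in\Theta$. Every unit vector $u$ satisfies $\|\langle x,u\rangle\|_{\psi_2}\le\sigma$ and $\mathbb E\langle x,u\rangle^2\ge\kappa$.

This follows from Assumptions 1 and 2 of [3]. We drop their variance scaling $\sigma^2/d$. It forces their constant $\kappa_\infty$ to be at most $\sigma^2/d$, and so is incompatible with growing $d$.

**Assumption 2.** The vectors $x$ and $-x$ have the same law. The noise is independent of $x$ and has a known density $\varphi=e^{-\psi}$, where $\psi$ is even and strictly convex with Lipschitz derivative.

Gaussian and logistic noise both qualify.

**Assumption 3.** The parameter is drawn from a common prior with $\mathbb E\|\theta^*\|_2^2\ge\kappa$.

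Let $\operatorname{mc}(S,S')$ be the maximal correlation between functions of $x_S$ and functions of $x_{S'}$. Define the *overlap* $\omega$ by
$$\omega^2=\mathbb E\operatorname{mc}(S,S'),$$
where $S,S'$ are the supports of two independent draws from the prior.

*Remark 1.* Suppose each coordinate is in the support with probability $O(k/d)$. If the features have independent coordinates, then $\omega^2\le\mathbb P(S\cap S'\neq\emptyset)=O(k^2/d)$.

For Gaussian features with covariance $\Sigma$, maximal correlation equals the top canonical correlation, which is at most $\|\Sigma_{SS'}\|_2/\kappa$. Summing absolute entries gives $\omega^2=O(k^2/d)$ when the rows of $\Sigma$ have bounded $\ell_1$ norm. The Frobenius norm gives $\omega^2=O(k/\sqrt d)$ in general.

### 2.2 Differential Privacy

A mechanism poses a *question* $q_i(x,y)$ to agent $i$, with values in a standard Borel answer set. Her answer $b_i$ is *truthful* if $b_i=q_i(D_i)$, and is a *lie* otherwise. The question in [3] is $q_i=y$. Ours is $q_i=\operatorname{sgn}(y)$, and Remark 4 shows that some coarsening is necessary.

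The mechanism maps $(x_i,b_i)_{i\le n}$ to an estimate $\bar\theta$ and nonnegative payments $\pi_1,\dots,\pi_n$. It is *$\varepsilon$-DP* if replacing one pair $(x_i,b_i)$ changes the probability of any event about $(\bar\theta,\pi_1,\dots,\pi_n)$ by a factor of at most $e^\varepsilon$. JDP would omit $\pi_i$ from this output. Throughout, $0<\varepsilon\le1$.

### 2.3 Utility of Agents

Agent $i$ has utility $\pi_i-f_i(b_i)$, where $f_i$ is her privacy cost. She observes only her own type $(D_i,c_i,f_i)$.

**Assumption 4.** Every answer $b$ satisfies $0\le f_i(b)\le c_i\varepsilon^3$. Given $\theta^*$ and all data, the pairs $(c_i,f_i)$ are independent, and the law of the $i$-th depends only on $D_i$. Moreover, $\mathbb P(c_i>\tau\mid D_i)\le e^{-\lambda\tau}$ for all $\tau\ge0$.

The cubic bound and the exponential tail are those of [3]. Costs may be correlated with responses, and a lie may save the entire cost.

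### 2.4 Truthful Mechanism Properties

A strategy maps types to distributions over answers. It is *$\alpha$-honest* if $\mathbb P_\theta(b_i\ne q_i(D_i))\le\alpha$ for every $\theta\in\Theta$. A profile is an *exact Bayes Nash equilibrium* if every type of every agent maximizes her conditional expected utility.

The mechanism is *$\eta$-accurate* under a profile if $\sup_{\theta\in\Theta}\mathbb E_\theta\|\bar\theta-\theta\|_2^2\le\eta$. It is *ex post individually rational* for agent $i$ if $\pi_i\ge f_i(b_i)$ in every outcome. Its *budget* is $\mathcal B=\mathbb E\sum_i\pi_i$.

## 3 Main Results

### 3.1 Private Estimator

We apply the exponential mechanism [5] to a minimum-distance score in the style of [6]. Let $M$ be a large constant. Let $g:\mathbb R\to[-1,1]$ be nondecreasing and $L\ell$-Lipschitz, with slope at least $\ell>0$ on $[-M,M]$. We treat $L$ as a constant.

**Algorithm 1.** The input is $n/2$ pairs $(x_i,w_i)$ with $|w_i|\le1$.

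1. For each support of size $k$, take a maximal $(\gamma/\ell)$-separated subset of its unit ball. Let $\mathcal N$ be the union.
2. For each support of size $2k$, take a net of its unit sphere at a small constant resolution. Let $\mathcal U$ be the union, so that $|\mathcal U|\le e^{Cs}$.
3. Output $\hat\theta\in\mathcal N$ with probability proportional to $\exp(-n\varepsilon Z(\hat\theta)/32)$, where
$$Z(\theta)=\max_{u\in\mathcal U}\Big|\frac2n\sum_i\big(g(\langle x_i,\theta\rangle)-w_i\big)\operatorname{clip}\langle x_i,u\rangle\Big|.$$

**Lemma 1.** *Algorithm 1 is $\varepsilon/2$-DP. Under Assumption 1, fix $\theta^*$ and suppose the input pairs are independent with*
$$\mathbb E\big|\mathbb E[w_i\mid x_i]-g(\langle x_i,\theta^*\rangle)\big|\le\beta .$$
*For every $K\ge1$ there is a constant $C_K$ such that $\|\hat\theta-\theta^*\|_2\le C_K(\gamma+\beta)/\ell$ with probability at least $1-e^{-Ks}$.*

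For sign answers we take $w_i=b_i$ and $g(t)=\mathbb E\operatorname{sgn}(t+\zeta)=2\int_0^t\varphi$. Then $\ell=2\varphi(M)$ is a constant.

### 3.2 Payment Rule

Fix a target lying probability $\alpha$. Let $\kappa_0$ be the constant of Lemma 2, and then choose a sufficiently large constant $C_0$. Set
$$\nu=\frac{\kappa_0}{\sqrt{k\log(1/\alpha)}},\qquad a=\frac{C_0\varepsilon^2}{\lambda\alpha}.$$

**Algorithm 2.**

1. Ask each agent for $\operatorname{sgn}(y_i)$, and receive $b_i\in\{-1,1\}$.
2. Run Algorithm 1 on two fixed halves of the agents to obtain $\hat\theta^0,\hat\theta^1$. Output $\bar\theta=\hat\theta^0$.
3. Form $v^j$ from $\hat\theta^j$ by zeroing all entries of magnitude at most $\nu$.
4. Independently pay each agent $i$ in half $1-j$ the amount $2a$ with probability
$$\frac12+\frac{\varepsilon}{10}\,b_i\operatorname{clip}\langle x_i,v^j\rangle,$$
and the amount $a$ otherwise.

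The rule never evaluates the prior. The agent's expected payment is
$$\frac{3a}2+\frac{a\varepsilon}{10}\,b_iH(x_i,y_i),\qquad H(x,y)=\mathbb E\big[\operatorname{clip}\langle x,v\rangle\mid x,y\big],\tag{1}$$
where $v=v^j$ and the conditional expectation is given by Bayes' formula.

The next lemma is the key to the equilibrium. It shows that $H$ usually has the sign of $y$. The error in $v$ may be far larger than $\alpha$, and it does not enter the conclusion.

**Lemma 2.** *Under Assumptions 1–3, there are constants $K\ge3$ and $\kappa_0,\kappa_1>0$ with the following property for all sufficiently small $\alpha$. Let $(\theta^*,v)$ be independent of $(x,\zeta)$. Suppose that, with probability at least $1-\alpha^K$,*
$$\operatorname{supp}v\subseteq\operatorname{supp}\theta^*,\qquad \|v-\theta^*\|_2\le\frac{2\kappa_0}{\sqrt{\log(1/\alpha)}}.\tag{2}$$
*Then, for every $\theta\in\Theta$,*
$$\mathbb P_\theta\big(\operatorname{sgn}(y)H(x,y)<\kappa_1\min(|y|,1)\big)\le C(\omega+\alpha^2).$$

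## 4 Theoretical Results and Implementation

Assumptions 1–4 hold in this section unless stated otherwise.

### 4.1 Accuracy and Privacy Analysis

**Theorem 3 (Privacy).** *Algorithm 2 is $\varepsilon$-DP, with all payments included in its output.*

**Theorem 4 (Accuracy).** *If all strategies are $\beta$-honest, Algorithm 2 is $O\big(\beta^2+\frac sn+\frac{s^2}{n^2\varepsilon^2}\big)$-accurate.*

*Remark 2.* Replace Assumptions 2 and 3 by the conditions of [3] that $y$ is sub-Gaussian and $\mathbb E[\zeta\mid x]=0$. Ask for $y_i$ and pay the flat fee $\tau\varepsilon^3$, where $\tau=2\log n/\lambda$. Consider the *threshold strategy* of [3], which is truthful when $c_i\le\tau$ and arbitrary otherwise. Agents below the threshold have nonnegative utility and gain at most $\tau\varepsilon^3$ by lying.

Run Algorithm 1 with $w_i=\operatorname{clip}(b_i/R)$ and $g(t)=\operatorname{clip}(t/R)$, where $R=C\sqrt{\log n}$. Then $\ell=1/R$ and $L=1$, and the sub-Gaussian tails give $\beta=O(1/n)$. By Lemma 1, the squared error is $O(\gamma^2\log n)$.

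For polylogarithmic $s$ and $\varepsilon=n^{-1/2}$, this gives pure DP, error $\tilde O(1/n)$, equilibrium slack $\tilde O(n^{-3/2})$ and budget $\tilde O(n^{-1/2})$. These bounds improve [3, Corollary 8] for every $\xi$. Yet this mechanism gives nobody a reason to be honest, which is why we require an exact equilibrium.

### 4.2 Analysis for the Properties of Truthful Mechanism

**Theorem 5 (Truthfulness).** *Suppose that*
$$\max\Big(C_0\omega,\frac1d\Big)\le\alpha\le\frac1{C_0},\qquad \alpha+\gamma\le\alpha_0:=\frac1{C_0\sqrt{k\log(1/\alpha)}}.\tag{3}$$
*Then Algorithm 2 has the following properties.*

1. *If the other agents use any $\alpha_0$-honest strategies, every best response is $\alpha$-honest.*
2. *There is an exact Bayes Nash equilibrium in which all strategies are $\alpha$-honest.*

Part 1 is a stability guarantee. One round of best responses reduces the lying probability from $\alpha_0$ to $\alpha$, and it stays there in later rounds.

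**Theorem 6 (Individual rationality).** *Algorithm 2 is ex post individually rational for agent $i$ whenever $c_i\le C_0/(\lambda\varepsilon\alpha)$. This condition fails with probability at most $e^{-C_0/(\varepsilon\alpha)}$.*

**Theorem 7 (Budget).** *In every outcome, $\sum_i\pi_i\le2C_0n\varepsilon^2/(\lambda\alpha)$.*

The converse covers all questions and all privacy levels $\varepsilon\le1$. It does not assume individual rationality.

**Theorem 8 (Budget lower bound).** *Let $2\le k\le cd$ and $0<r\le1/(16\sqrt k)$. There is an instance of Assumptions 1–3, with absolute constants and $\omega=O(k/\sqrt d)$, for which the following holds.*

*For every $\varepsilon$-DP mechanism there are costs satisfying Assumption 4 such that any exact equilibrium with $\mathbb E\|\bar\theta-\theta^*\|_2^2\le r^2$ and expected fraction of lies at most $\alpha$ has*
$$\mathcal B\ge\frac{c\,s^2}{\lambda nr^2\alpha}.$$
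*If Assumption 4 allows costs up to $c_i\varepsilon^2$ instead, the same statement holds with the bound $\mathcal B\ge cs/(\lambda r)$.*

*Remark 3.* With secret payments, one may pay $\frac{a\varepsilon}{10}(1+b_i\operatorname{clip}\langle x_i,v^j\rangle)$ in Step 4. Best responses are unchanged, and the budget shrinks by a factor of order $\varepsilon$. Theorem 8 shows that this saving is unavailable with public payments. It also shows that public payments rule out a vanishing budget under quadratic costs, in contrast to [1, 4].

*Remark 4.* In the instance of Theorem 8, suppose a mechanism asks for $y$ itself. Then each agent lies with probability at least $1/6$ in every exact equilibrium of finite budget. This is proved after Lemma 10.

### 4.3 Formal Statement of Main Result

**Corollary 9.**

*(a) Suppose that*
$$\sqrt{s/n}\le r\le \frac{c}{\sqrt{k\log(1/\alpha)}},\qquad \max(C_0\omega,1/d)\le\alpha\le\min(r,1/C_0).$$
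*With $\varepsilon=s/(nr)$, Algorithm 2 is $\varepsilon$-DP and has an $\alpha$-honest exact equilibrium that is $O(r^2)$-accurate. Its budget is*
$$O\left(\frac{k^2\log^2(ed/k)}{\lambda\,n\,r^2\,\alpha}\right).$$
*For $2\le k\le cd$, this is optimal up to a constant in the worst case over instances with $\omega=O(k/\sqrt d)$.*

*(b) Let $\lambda$ be fixed, let $s$ be polylogarithmic in $n$, and let $\omega=O(n^{-1/3})$. For $\xi\in(\frac13,\frac23)$, set $\varepsilon=n^{-\xi-1/3}$ and $\alpha=n^{\xi-2/3}$. For large $n$, Algorithm 2 is $\varepsilon$-DP and:*

1. *It has an exact equilibrium in which each agent is truthful with probability at least $1-n^{\xi-2/3}$.*
2. *It is $\tilde O(n^{2\xi-4/3})$-accurate in that equilibrium.*
3. *With probability at least $1-ne^{-n}$, it is ex post individually rational for all agents.*
4. *It always pays $O(n^{1-3\xi})$ in total.*

*In addition, a threshold strategy with truthful fraction at least $1-n^{-3\xi}$ is an $O(n^{-4\xi-1/3})$-approximate equilibrium in the sense of [3], with the same accuracy.*

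*(c) Fix $k\ge2$ and $\lambda$. Error, lying probability and budget can all tend to zero in exact equilibrium with public payments, on every sequence of instances with $\omega\to0$, if and only if $\log d=o(\sqrt n)$.*

## 5 Conclusions

Sparse regression can be carried out with public payments, pure differential privacy and an exact equilibrium, at a budget that tends to zero. In the range of Corollary 9, the optimal budget has order $s^2/(\lambda nr^2\alpha)$. Uncertainty about the support raises the cost of estimation, but it also keeps a few lies from provoking more.

## A Related Work

The closest results are [1–4]. Peer prediction is due to [7], and scoring a report against a model trained on other agents' data appears in [8]. Our payment combines that idea with randomized response [9]. Frongillo, Kash and Monroe [10] show that truthful sign reporting is unstable under output agreement in a Gaussian location model. Lemma 2 is how we avoid this kind of instability.

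Huang and Kannan [11] privatize public auction payments by adding Laplace noise. That approach needs payments of both signs, whereas ours must be nonnegative. Privacy costs that are arbitrary subject to an upper bound come from [12]. The weakness of approximate truthfulness was stressed in [13].

Private sparse regression without incentives is studied in [14–16], among others, and we claim no novelty for the statistical rate in Lemma 1. The coupling step in Theorem 8 follows [17], and the existence argument follows [18]. The new ingredients are Lemmas 2 and 10.

## B Limitation

The analyst is trusted, and every agent submits an answer. Equilibria far from truthfulness are not excluded. Algorithm 1 runs in polynomial time for fixed $k$, the regime of [3], but its running time is exponential in $k$. The lower bound concerns pure DP, and we match it only in the range of Corollary 9(a).

## C Supporting Lemmas

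For the lower bound, write $F$ for the cost scale, either $\varepsilon^3$ or $\varepsilon^2$. Fix an answer $b_0$ for each agent. Let $c_i$ be exponential with rate $\lambda$, independent of everything else, and put
$$f_i(b)=\frac{c_iF}3\Big(I[b=q_i(D_i)]+2I[b\ne b_0]\Big).\tag{4}$$
These costs lie in $[0,c_iF]$. The next lemma bounds the information in an answer in terms of its payment and its lying probability.

**Lemma 10.** *Suppose the noise is standard Gaussian, $|\langle x,\theta^*\rangle|\le1$ always, and costs are given by (4). Fix an exact equilibrium of an $\varepsilon$-DP mechanism, an agent $i$, and a value $x$ of her features. Let*
$$\alpha_x=\mathbb P(i\text{ lies}\mid x_i=x),\qquad A_x=\frac{\lambda\varepsilon}F\,\mathbb E[\pi_i\mid x_i=x]<\infty.$$
*Let $R_\mu$ be the law of her answer when $y_i\sim N(\mu,1)$. For all $\mu,\mu'\in[-1,1]$,*
$$\operatorname{TV}(R_\mu,R_{\mu'})\le C|\mu-\mu'|\min\big(A_x,\sqrt{A_x\alpha_x}\big).$$

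## D Proofs of Supporting Lemmas

**Proof of Lemma 1.** Each summand of $Z$ lies in $[-2,2]$, so $Z$ has sensitivity $8/n$. Replacing one pair changes each weight, and their sum, by a factor of at most $e^{\varepsilon/4}$. This proves privacy.

For $\theta\in\Theta\setminus\{\theta^*\}$, let $t=\|\theta-\theta^*\|_2$ and $u_0=(\theta-\theta^*)/t$. Define
$$m(u)=\mathbb E\big[(g(\langle x,\theta\rangle)-g(\langle x,\theta^*\rangle))\operatorname{clip}\langle x,u\rangle\big].$$
The integrand of $m(u_0)$ is nonnegative. Let $E$ be the event that $|\langle x,\theta\rangle|$, $|\langle x,\theta^*\rangle|$ and $|\langle x,u_0\rangle|$ are all at most $M$. On $E$, the integrand is at least $\ell t\langle x,u_0\rangle^2/M$. For large $M$, Cauchy–Schwarz and Assumption 1 give $\mathbb E[\langle x,u_0\rangle^2I[E^c]]\le\kappa/2$. Thus $m(u_0)\ge\kappa\ell t/(2M)$.

Also $|m(u)-m(u_0)|\le CL\ell t\|u-u_0\|_2$, so some $u\in\mathcal U$ has $m(u)\ge c\ell t$. The corresponding average in $Z(\theta)$ has expectation within $\beta$ of $m(u)$.

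Choose $\theta^\circ\in\mathcal N$ within $\gamma/\ell$ of $\theta^*$. Hoeffding's inequality and a union bound over $\mathcal U$ give
$$Z(\theta^\circ)\le C\sqrt K(\gamma+\beta)$$
except with probability $e^{-Ks}/2$.

Now let $\theta\in\mathcal N$ satisfy $\ell t>C_K(\gamma+\beta)$. By Hoeffding's inequality, $Z(\theta)\ge c\ell t$ except with probability $e^{-cn\ell^2t^2}$. When both bounds hold and $C_K$ is large, comparison with $\theta^\circ$ shows that $\theta$ is selected with probability at most $e^{-cn\varepsilon\ell t}$. Since $n\gamma^2\ge s$ and $n\varepsilon\gamma\ge s$, both exponentials are at most $e^{-cs\ell t/\gamma}$.

By a volume bound, at most $\binom dk(2j+1)^k\le(9j)^s$ points of $\mathcal N$ have $\ell t\le j\gamma$. The total failure probability is therefore at most
$$\tfrac12e^{-Ks}+2\sum_{j\ge C_K}(9j)^se^{-cs(j-1)}\le e^{-Ks}$$
for large $C_K$. ∎

**Proof of Lemma 2.** Let $v'=v$ when (2) holds, and $v'=\theta^*$ otherwise. Write $\mathbb E'$ and $\mathbb P'$ for averaging over $(\theta^*,v)$ with $x,y$ held fixed. With $\mu=\langle x,\theta^*\rangle$, define
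$$\begin{aligned}
p(x,y)&=\mathbb E'\varphi(y-\mu),\\
N(x,y)&=\mathbb E'\big[\operatorname{clip}\langle x,v'\rangle\,\varphi(y-\mu)\big],\\
N_0(x,y)&=\mathbb E'\big[\operatorname{clip}(\mu)\,\varphi(y-\mu)\big].
\end{aligned}$$
Let $h(y)=\mathbb E_xN(x,y)$ and $h_0(y)=\mathbb E_xN_0(x,y)$. Bayes' formula gives
$$|pH-N|\le2\varphi(0)\alpha^K,\qquad 0<p\le\varphi(0).\tag{5}$$
Smoothness gives $(\psi')^2\le C(\psi-\psi(0))$, so $\varphi'$ is bounded.

*Step 1: the average incentive.* By symmetry of $x$,
$$h(y)=\tfrac12\,\mathbb E\big[\operatorname{clip}\langle x,v'\rangle\,(\varphi(\mu-y)-\varphi(\mu+y))\big].$$
The same formula holds for $h_0$ with $\theta^*$ in place of $v'$. Both functions are odd. Since $\varphi'$ is bounded,
$$|h(y)-h_0(y)|\le C|y|\,\mathbb E|\langle x,v'-\theta^*\rangle|\le C\kappa_0|y|.$$

For $y\ge0$, the integrand of $h_0$ is nonnegative and even in $\mu$. We have $\mathbb E\mu^2\ge\kappa^2$ and $\mathbb E\mu^4\le C$. By the Paley–Zygmund and Markov inequalities, $|\mu|$ lies in a fixed compact interval $J\subset(0,\infty)$ with probability at least $c$.

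The function $(\varphi(m-y)-\varphi(m+y))/y$ extends continuously to $(m,y)\in J\times[0,1]$ and is positive there. Hence $h_0(y)\ge\kappa_2y$ on $[0,1]$, for a constant $\kappa_2$ that does not depend on $\kappa_0$. For small $\kappa_0$ we obtain
$$\operatorname{sgn}(y)h(y)\ge\kappa_2|y|/2\qquad(|y|\le1).\tag{6}$$
Set $\kappa_1=\kappa_2/(4\varphi(0))$.

*Step 2: most features give nearly the average incentive.* Let $G(x;\theta^*,v')$ be bounded and depend on $x$ only through $x_{\operatorname{supp}\theta^*}$. Let $\tilde G$ use an independent copy of $(\theta^*,v')$. Then
$$\operatorname{Var}_x(\mathbb E'G)=\mathbb E\operatorname{Cov}_x(G,\tilde G)\le\|G\|_\infty^2\,\omega^2.$$
Because $\operatorname{supp}v'\subseteq\operatorname{supp}\theta^*$, this applies to $N$, $\partial_yN$ and $N_0$. Define
$$\Delta(x)=|N(x,0)-h(0)|+\int_{-1}^1|\partial_yN(x,y)-h'(y)|\,dy+\sum_{y=\pm1}|N_0(x,y)-h_0(y)|.$$
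Then $\mathbb E\Delta(x)\le C\omega$, and $|N(x,y)-h(y)|\le\Delta(x)$ for all $|y|\le1$.

*Step 3: small responses.* Let $|y|\le1$. By (5) and (6), $\operatorname{sgn}(y)H\ge\kappa_1|y|$ unless $|y|\le C(\Delta(x)+\alpha^K)$. Under any $\mathbb P_\theta$, the density of $y$ given $x$ is at most $\varphi(0)$. The exception therefore has probability at most $C(\omega+\alpha^K)$.

*Step 4: large responses.* Since $\varphi$ is log-concave, the family $\varphi(y-\mu)$ has monotone likelihood ratio. So $N_0/p$, the posterior mean of $\operatorname{clip}(\mu)$, is nondecreasing in $y$. Suppose $\Delta(x)\le\kappa_2/2$, which fails with probability at most $C\omega$. Comparing with $y=\pm1$ gives
$$\operatorname{sgn}(y)\,N_0(x,y)/p(x,y)\ge2\kappa_1\qquad(|y|\ge1).\tag{7}$$
With $\chi(x)=\mathbb P'(|\langle x,v-\theta^*\rangle|>\kappa_1/2)$, we also have
$$|H-N_0/p|\le\kappa_1/2+2\varphi(0)\chi(x)/p(x,y).\tag{8}$$

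We bound $p$ from below under $\mathbb P_\theta$, where $y=\langle x,\theta\rangle+\zeta$. Smoothness and the bound on $(\psi')^2$ give $\psi(\zeta+t)\le2\psi(\zeta)+Ct^2+C$. By Jensen's inequality,
$$p(x,y)\ge c\,\varphi(\zeta)^2\exp\big(-C\,\mathbb E'\langle x,\theta-\theta^*\rangle^2\big).$$
The density $\varphi$ decays at least exponentially, $x$ is sub-Gaussian, and $\|\theta-\theta^*\|_2\le2$. Another use of Jensen's inequality gives $\mathbb E_\theta\,p^{-\kappa_3}\le C$ for a small constant $\kappa_3$. Thus $p\ge\alpha^{2/\kappa_3}$ except with probability $C\alpha^2$.

Set $K=3+2/\kappa_3$. By (2) and the sub-Gaussian tail bound,
$$\mathbb E\chi(x)\le\alpha^K+2\alpha^{c/\kappa_0^2}\le3\alpha^K$$
once $\kappa_0$ is small. So $\chi(x)\le\alpha^{K-2}$ except with probability $3\alpha^2$.

Outside these events, $\chi/p\le\alpha$. For small $\alpha$, the right side of (8) is then at most $\kappa_1$, and (7) gives $\operatorname{sgn}(y)H\ge\kappa_1$. ∎

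**Proof of Lemma 10.** Write $A=A_x$ and $q(y)=q_i(x,y)$. Let $U_b(y)$ be the agent's expected payment for answer $b$.

Given $\theta^*$, the other agents' inputs are independent of her type. By DP, her expected payment for any fixed answer, given $\theta^*$ and $x$, is within a factor $e^{\pm\varepsilon}$ of $\mathbb E[\pi_i\mid x,\theta^*]$. Two answers therefore differ by at most $3\varepsilon\,\mathbb E[\pi_i\mid x,\theta^*]$.

With $\mu=\langle x,\theta^*\rangle\in[-1,1]$, the posterior has density
$$e^{y\mu-\mu^2/2}\big/\mathbb E\,e^{y\mu-\mu^2/2}$$
with respect to the prior. This density and its $y$-derivative are at most $Ce^{2|y|}$ in absolute value. Hence every difference $V=U_b-U_{b'}$ satisfies
$$|V(y)|+|V'(y)|\le C(F/\lambda)Ae^{2|y|}.\tag{9}$$

By (4), choosing $b\ne b_0$ requires $U_b-U_{b_0}\ge c_iF/3$. Since $\mathbb P(c_i\le t)\le\lambda t$,
$$\mathbb P(b_i\ne b_0\mid x,y)\le CAe^{2|y|}.\tag{10}$$
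If $A=0$, this proves the lemma. Assume $A>0$.

Let $\alpha(y)$ be her lying probability given $(x,y)$. Call $y$ *good* if $\alpha(y)\le1/6$. Take good points $y,y'$ with $q(y)\ne q(y')$. The values of $c_i$ for which truth is optimal at both points have probability at least $2/3>1-1/e$. So one such value is at least $1/\lambda$.

Add the two optimality inequalities at this value. The terms involving $b_0$ cancel, leaving $V(y)-V(y')\ge2F/(3\lambda)$ for $V=U_{q(y)}-U_{q(y')}$. By (9),
$$|y-y'|\ge c\,e^{-2\max(|y|,|y'|)}/A.\tag{11}$$

For any answer $b^*$, let $\rho(y)=\mathbb P(b_i\ne b^*\mid x,y)$. By taking complements, total variation can be computed using only events that exclude $b^*$. Since $|\varphi'(y-\mu)|\le Ce^{-0.4y^2}$ for $|\mu|\le1$,
$$\operatorname{TV}(R_\mu,R_{\mu'})\le C|\mu-\mu'|\,T,\qquad T=\int\rho(y)e^{-0.4y^2}dy.$$
For $b^*=b_0$, inequality (10) gives $T\le C\min(1,A)$. This proves the first bound.

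For the second bound, note that the density of $y$ given $x$ is at least $ce^{-0.6y^2}$. If $[-1,1]$ contains no good point, then $\alpha_x\ge c$, and $\min(1,A)\le\sqrt A$ finishes the proof.

Otherwise take a good $y_0\in[-1,1]$ and let $b^*=q(y_0)$. We still have $\rho(y)\le CAe^{2|y|}$. Indeed, either $b^*=b_0$, or (10) at $y_0$ forces $A\ge c$.

Let $Y$ be the set of good points with $q(y)\ne b^*$. Outside $Y$ we have $\rho(y)\le6\alpha(y)$, and hence $\rho(y)\le C\sqrt{A\alpha(y)}\,e^{|y|}$. By Cauchy–Schwarz,
$$\int_{Y^c}\rho(y)e^{-0.4y^2}dy\le C\sqrt A\Big(\int\alpha(y)e^{-0.6y^2}dy\Big)^{1/2}\Big(\int e^{2|y|-0.2y^2}dy\Big)^{1/2}\le C\sqrt{A\alpha_x}.$$

If $Y$ is nonempty, put $t=\inf_{y\in Y}|y|$. The integral over $Y$ is at most $Ce^{-0.4t^2}$. The interval $[-t-1,t+1]$ contains good points both inside and outside $Y$. By (11), these two classes are at distance at least $ce^{-2t}/A$ within that interval. So it has an open subinterval of this length with no good point, and
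$$\alpha_x\ge c\,e^{-2t}e^{-0.6(t+1)^2}/A\ge c\,e^{-0.8t^2}/A.$$
The integral over $Y$ is therefore also at most $C\sqrt{A\alpha_x}$. ∎

When $q(y)=y$, inequalities (10) and (11) make the set of good points countable. This proves Remark 4.

## E Omitted Proofs

**Proof of Theorem 3.** The halves are disjoint, so $(\hat\theta^0,\hat\theta^1)$ is $\varepsilon/2$-DP by Lemma 1. Given this pair, the payments are independent, and only the law of $\pi_i$ depends on $(x_i,b_i)$. Its probabilities change by a factor of at most $(1+\varepsilon/5)/(1-\varepsilon/5)\le e^{\varepsilon/2}$. Multiplying the two factors proves the claim. ∎

**Proof of Theorem 4.** Given $\theta^*$, the pairs $(x_i,b_i)$ are independent and satisfy Lemma 1 with bias $2\beta$. Take $K=1$. The failure event contributes at most $4e^{-s}\le4/n$ to the squared error. ∎

**Proof of Theorem 5.** *Part 1.* Let $\hat\theta$ and $v$ come from the half that does not contain agent $i$. Apply Lemma 1 with bias $2\alpha_0$ and the constant $K$ of Lemma 2. By (3), for large $C_0$ we have $\|\hat\theta-\theta^*\|_2\le\nu$ except with probability $e^{-Ks}\le d^{-K}\le\alpha^K$.

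On this event, thresholding removes every coordinate outside $\operatorname{supp}\theta^*$. Each coordinate in the support has error at most $2\nu$. So (2) holds, and Lemma 2 applies.

By (1), truth pays $\frac{a\varepsilon}5\operatorname{sgn}(y_i)H(x_i,y_i)$ more than a lie in expectation. A lie saves at most $c_i\varepsilon^3$. Outside the exceptional set of Lemma 2, a lie can therefore be optimal only if
$$c_i\ge\frac{C_0\kappa_1}{5\lambda\alpha}\min(|y_i|,1).$$
By Assumption 4, the lying probability under any $\mathbb P_\theta$ is at most
$$C(\omega+\alpha^2)+\mathbb E_\theta\exp\Big(-\frac{C_0\kappa_1\min(|y_i|,1)}{5\alpha}\Big)\le C\Big(\omega+\alpha^2+\frac\alpha{C_0}\Big).$$
The last step uses that $y_i$ has density at most $\varphi(0)$. By (3), the bound is at most $\alpha$ for large $C_0$.

*Part 2.* Let $Q_i$ be the law of agent $i$'s type when $\theta=0$. Under $\mathbb P_\theta$, her type has the positive density $\varphi(y-\langle x,\theta\rangle)/\varphi(y)$ with respect to $Q_i$. Identify a strategy with its probability of answering $1$, viewed in $L^\infty(Q_i)$ with the weak-* topology.

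For each $\theta$, the lying probability is affine and continuous in the strategy. So the set $\mathcal K_i$ of $\alpha$-honest strategies is nonempty, convex and compact.

The joint law of types has a density with respect to $\prod_iQ_i$. Each ex ante utility is thus a finite sum of integrals of an $L^1(\prod_iQ_i)$ function against products of answer probabilities. Such a function can be approximated in $L^1$ by finite sums of product functions. Hence the utilities are jointly continuous.

It follows that the best-response correspondence, taken over all strategies, has nonempty convex values and a closed graph. An ex ante best response is optimal for almost every type. Since $\alpha\le\alpha_0$, Part 1 shows that the correspondence maps $\prod_i\mathcal K_i$ into itself.

By [19], such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Changing the fixed point on null sets makes every type's answer optimal, and affects no other agent's incentives. ∎

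**Proof of Theorems 6 and 7.** Every payment lies in $\{a,2a\}$. This gives the budget bound. It also gives $\pi_i\ge f_i(b_i)$ whenever $c_i\le a/\varepsilon^3$. Assumption 4 bounds the probability of the contrary event. ∎

**Proof of Theorem 8.** *The instance.* Let $x$ be uniform on $\{-1,1\}^d$ and let $\zeta\sim N(0,1)$. Put
$$\theta^*=\tfrac12e_J+8ru .$$
Here $J$ is uniform among the first $\lfloor d/2\rfloor$ coordinates. Independently, $u$ is uniform among vectors on the remaining coordinates with exactly $k-1$ nonzero entries, each equal to $\pm(k-1)^{-1/2}$.

Then $\frac12\le\|\theta^*\|_2\le1$ and $|\langle x,\theta^*\rangle|\le1$. Remark 1 gives $\omega=O(k/\sqrt d)$. Use the costs (4), and fix an equilibrium as in the theorem with $\mathcal B<\infty$.

Let $W_\theta$ be the law of $\bar\theta$ when agents use these strategies and the data have parameter $\theta$. Define
$$\mathcal I=\mathbb E_{J,u}\operatorname{KL}(W_{\theta^*}\,\|\,W_{e_J/2}).$$

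*Accuracy forces $\mathcal I\ge cs$.* By Markov's inequality, the event $\|\bar\theta-\theta^*\|_2\le2r$ has probability at least $3/4$.

Suppose instead that $\bar\theta\sim W_{e_J/2}$, so that $(J,\bar\theta)$ is independent of $u$. Given $(J,\bar\theta)$, any two values of $u$ in this event are within distance $1/2$. They therefore share at least $3(k-1)/4$ signed coordinates. Any $j$ specified signed coordinates occur in $u$ with probability at most $(k/d)^j$. So the event has probability at most
$$p_*=2^{k-1}(k/d)^{3(k-1)/4}.$$
Data processing gives $\mathcal I\ge\frac34\log(1/p_*)-\log2\ge cs$ when $d/k$ exceeds an absolute constant.

*Privacy and incentives bound $\mathcal I$.* Couple the inputs under $\theta^*$ and $e_J/2$ optimally, agent by agent. If two datasets differ in $m$ records, group privacy bounds the divergence of their outputs by $m\varepsilon$. By joint convexity of KL divergence, $\mathcal I$ is at most $\varepsilon$ times the expected number of differing records.

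For every $x$, we have $\mathbb E_u|\langle x,u\rangle|\le1$. Let $A_i$ and $\alpha_i$ be the quantities of Lemma 10 for agent $i$, evaluated at $x_i$. That lemma gives
$$cs\le\mathcal I\le C\varepsilon r\sum_i\mathbb E\min\big(A_i,\sqrt{A_i\alpha_i}\big).$$
Now $\sum_i\mathbb EA_i=\lambda\varepsilon\mathcal B/F$ and $\sum_i\mathbb E\alpha_i\le n\alpha$. Using Cauchy–Schwarz on the square-root term, and then using the other term directly, we obtain
$$\mathcal B\ge\frac F{\varepsilon^3}\cdot\frac{c\,s^2}{\lambda nr^2\alpha},\qquad \mathcal B\ge\frac F{\varepsilon^2}\cdot\frac{c\,s}{\lambda r}.$$
Take $F=\varepsilon^3$ in the first bound and $F=\varepsilon^2$ in the second. ∎

**Proof of Corollary 9.** (a) The choice of $\varepsilon$ gives $\varepsilon\le1$ and $\gamma\le2r$, so (3) holds. Apply Theorems 3–8.

(b) We have $\gamma=\tilde O(\alpha)$, $\varepsilon\alpha=1/n$ and $n\varepsilon^2/\alpha=n^{1-3\xi}$. Condition (3) holds for large $n$, and Theorems 3–7 give the four claims.

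For the last claim, take the threshold $\tau=3\xi\log n/\lambda$. The threshold strategy is $n^{-3\xi}$-honest, so Theorem 4 applies. By (1), an agent with $c_i\le\tau$ gains at most $a\varepsilon/5+\tau\varepsilon^3=O(n^{-4\xi-1/3})$ by deviating.

(c) If $\log d=o(\sqrt n)$, let $r=\alpha$ tend to zero slowly enough that the conditions of (a) hold and $s^2/(n\alpha^3)\to0$. Conversely, apply Theorem 8 with $r=1/(16\sqrt k)$ and $\alpha=1$. Vanishing error then forces $\mathcal B=\Omega(s^2/n)$, so a vanishing budget requires $\log d=o(\sqrt n)$. ∎
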